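# A separation theorem for moment stabilization of jump linear systems with hidden modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time jump linear systems with finitely many known modes, where neither the state nor the active mode is measured. We characterize the best exponential rate of the $p$th moment, $1\le p<\infty$, that a causal, possibly nonlinear and randomized, output feedback can guarantee from every initial state. It is the largest of three numbers. Two are the growth rates of the unreachable and the unobservable dynamics along the mode sequence. The third is the best rate at which an input impulse can be rejected when the past impulse response is known. No observability, controllability or dwell-time assumption is made. The switching may be a known Markov chain, or range over an ambiguity set, with moments taken in the worst case. Every stabilizable system admits a randomized finite-memory controller that makes it exponentially input-to-state stable in the $p$th moment. For noise-free systems we also construct one learning controller that attains the optimal rate for every ergodic transition matrix, outside an event of arbitrarily small probability, even if neither the modes nor the transition matrix can be identified. No complexity bounds are claimed.

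## I. Introduction

### A. Background and Motivation

A time-invariant linear system can be stabilized by output feedback exactly when its unreachable and unobservable parts are stable. For a jump linear system with a hidden mode, the question is harder. The input must both regulate the state and reveal the mode, and the state cannot in general be estimated without the mode. Moreover, mean-square stability is sensitive to rare mode sequences, including those along which little can be observed.

Schuurmans and Patrinos [1] approach this problem with the transition matrix unknown. They add a small random signal to the input, track the mode sequences consistent with the data, and use the recovered transitions to design a distributionally robust static output feedback. Their estimator needs *weak mode observability*, and their stability condition is only sufficient. This leaves two questions. Which systems can be stabilized from outputs by any controller at all? And must the modes be identified in order to learn an optimal controller?

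We answer both. The object to estimate turns out to be the impulse response along the mode sequence. Probing always reveals it, and no further information improves the guaranteed rate.

### B. Related work

When the mode is measured, separation principles are classical [2], and there are versions with delayed mode information [3]. Under measured arbitrary switching, exact conditions for uniform stabilization use gains that depend on finitely many past modes [4], [5].

For hidden modes, the closest published result is that of Xue and Guo [6]. They characterize mean-square stabilizability over general feedback laws by Riccati-like equations, assuming a measured state, a known transition matrix and a rank condition that distinguishes the modes. A recent continuous-time counterpart [7] weakens the rank condition and retains the other two assumptions. State feedback is also the setting of [8], on imperfect mode observations, and of [9], on the role of memory under arbitrary switching. The output-feedback design in [1] builds on the static synthesis of [10].

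Conditions for recovering the modes from outputs were developed in [11], [12]. Adaptive control with measured state and mode is studied in [13].

We borrow several tools. The set of consistent paths and the random probing signal come from [1], [11], [12]. Feedback from the free response is the purified-output parametrization of [14]. The use of Hankel ranks goes back to realization theory [15], and an induction on the rank of observability matrices appears in [16].

### C. Contributions

Our main result, Theorem 7, is the identity
$$\rho^\star=\max\{\rho_{\rm R},\rho_{\rm O},\rho_{\rm IO}\}$$
for the optimal moment rate. It holds for every finite set of modes and every class of switching laws that is closed under conditioning. The first two terms involve no controller. The third involves only the law of the impulse response, in a problem where the input has no effect on the available information. The theorem also shows that mere convergence of the moments, from each initial state, implies exponential input-to-state stabilizability.

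The proof has two new ingredients. A consistent path whose observability matrix has least rank has the correct local impulse response, except across at most $n$ time instants, where $n$ is the state dimension (Lemma 1). The unknown state can be replaced by fictitious inputs computed from the impulse response alone, with arbitrarily small loss of rate (Lemma 3).

Theorem 8 uses the separation to learn. In the noise-free setting of [1], it attains the optimal rate for each unknown ergodic transition matrix, outside an event of arbitrarily small probability. It needs neither mode observability nor a feasibility assumption.

### D. Notation

We write $|\cdot|$ for the Euclidean norm, its induced matrix norm and the cardinality of a finite set. The pseudo-inverse of $H$ is $H^\dagger$, and $e_j$ is a coordinate vector. For a sequence, $y_{s:t}=(y_s,\dots,y_t)$. A *path* is a finite sequence of modes, and $w'w''$ denotes concatenation. The letter $c$ denotes a finite constant that may change from line to line.

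## II. Preliminaries and problem statement

Let $W$ be a finite set, and consider
$$x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t+d^x_t,\qquad y_t=C_{\theta_t}x_t+d^y_t, \tag{1}$$
with $\theta_t\in W$, $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The matrices are known and arbitrary. The system is *noise-free* if $d_t=(d_t^x,d_t^y)$ vanishes.

Along a path $w\in W^L$, the noise-free system satisfies
$$x_L=\Phi(w)x_0+R(w)u_{0:L-1},\qquad y_{0:L-1}=O(w)x_0+G(w)u_{0:L-1}.$$
The *impulse response* $G(w)$ is strictly block lower triangular, with blocks
$$g_{t,s}=C_{w_t}A_{w_{t-1}}\cdots A_{w_{s+1}}B_{w_s},\qquad s<t.$$
It contains the impulse response of every subpath. If $w=w'w''$, it also contains the Hankel matrix $O(w'')R(w')$. For the empty path, $\Phi=I$, $\operatorname{im}R=\{0\}$ and $\ker O=\mathbb R^n$.

### A. Switching laws and controllers

Let $\mathcal M$ be a nonempty set of probability laws for $(\theta_t)_{t\ge0}$.

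**Assumption 1.** If $\mu\in\mathcal M$ and $\theta_{0:t-1}=w$ has positive probability under $\mu$, then the conditional law of $(\theta_t,\theta_{t+1},\dots)$ given this event belongs to $\mathcal M$.

This standing assumption holds for:

- the class $\mathcal M_P$ of Markov chains with transition matrix $P$ and any initial distribution;
- any union of such classes;
- all processes whose next mode has, given the past, a distribution in an ambiguity set determined by the current mode. Arbitrary switching is a special case.

Fix $1\le p<\infty$ and put $\|f\|=\sup_{\mu\in\mathcal M}(\mathbb E_\mu|f|^p)^{1/p}$. Mean-square stability corresponds to $p=2$. For scalar functions, Assumption 1 gives
$$\|f(\theta_{0:t-1})\,g(\theta_t,\theta_{t+1},\dots)\|\le\|f\|\,\|g\|. \tag{2}$$

A *controller* is a sequence of Borel maps $u_t=\pi_t(y_{0:t},\zeta)$. The random seed $\zeta$ is independent of the modes, and expectations include it. For the noise-free closed loop, set $J_t(x_0)=\big\||x_t|+|u_t|\big\|$.

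**Definition 1.** The system is *stabilizable* if some controller makes $J_t(x_0)$ finite for all $t$ and convergent to zero, for every $x_0$. The *optimal rate* $\rho^\star$ is the infimum of all $\lambda>0$ for which some controller gives $\sup_t\lambda^{-t}J_t(x_0)<\infty$ for every $x_0$.

No uniformity in $x_0$ is required. In our constructions, the seed consists of independent vectors $\zeta_t$, uniform on $[-1,1]^m$.

### B. The three rates

For a path $w$, define
$$a(w)=\max_{|x|\le1}\operatorname{dist}\big(\Phi(w)x,\operatorname{im}R(w)\big),\qquad b(w)=\max_{|x|\le1,\ O(w)x=0}|\Phi(w)x|.$$
Both are submultiplicative under concatenation. For $a$, this follows from $\operatorname{im}R(w'w'')=\Phi(w'')\operatorname{im}R(w')+\operatorname{im}R(w'')$. For $b$, note that $O(w'w'')x=0$ means $O(w')x=0$ and $O(w'')\Phi(w')x=0$.

Write $a_t=a(\theta_{0:t-1})$ and $b_t=b(\theta_{0:t-1})$. By (2), the following limits exist and equal the corresponding infima:
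$$\rho_{\rm R}=\lim_t\|a_t\|^{1/t},\qquad \rho_{\rm O}=\lim_t\|b_t\|^{1/t}.$$

**Definition 2.** An *impulse law* is a sequence of $m\times m$ matrices $U_t$, where $U_0=I$ and $U_t$ is a function of $G(\theta_{0:t})$. Put
$$Y_t=\sum_{s<t}g_{t,s}U_s,\qquad Z_t=|U_t|+|Y_t|.$$
The *input-output rate* is $\rho_{\rm IO}=\inf_U\limsup_t\|Z_t\|^{1/t}$.

Thus an impulse enters the system at rest, and the later inputs try to remove its effect. Since $Z_t$ is a function of $G(\theta_{0:t})$, the number $\rho_{\rm IO}$ depends only on the possible laws of the impulse response.

## III. Online estimation without mode observability

Weak mode observability [1] asks for a window on which paths that differ in a fixed inner part give different outputs, for almost all inputs and all pairs of initial states. This section shows what can be recovered without it.

### A. Consistent paths of least rank

For $\varphi\in W^{t+1}$, let $\Pi_\varphi$ be the orthogonal projection onto $(\operatorname{im}O(\varphi))^\perp$. Given a tolerance $\tau\ge0$, set
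$$\Theta_t=\{\varphi\in W^{t+1}:\ |\Pi_\varphi(y_{0:t}-G(\varphi)u_{0:t})|\le\tau\}.$$
This set does not depend on $u_t$. When it is nonempty, the *estimator* selects a path $\varphi^t\in\Theta_t$ minimizing $\operatorname{rank}O(\varphi)$, with ties broken in a fixed order. Denote the minimum by $r_t$.

Let $\Delta_s$ be the block columns of $\Pi_\varphi(G(\theta_{0:t})-G(\varphi))$. Call $\varphi$ *misleading* if some $\Delta_s$ is nonzero. Without noise, the residual of $\varphi$ is
$$\Pi_\varphi O(\theta_{0:t})x_0+\sum_{s<t}\Delta_su_s. \tag{3}$$

**Lemma 1.** Suppose that $\Theta_0,\dots,\Theta_t$ are nonempty and contain no misleading path. Then $r_0\le\dots\le r_t\le n$. If $t_0\le t$ and $r_{t_0}=r_t$, then $G(\varphi^t_{t_0:t})=G(\theta_{t_0:t})$.

*Proof.* Deleting rows cannot increase a least-squares residual or a rank. Hence prefixes of consistent paths are consistent, and $r_t$ is nondecreasing.

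Let $r_{t_0}=r_t$ and $\varphi=\varphi^t$. Then $\operatorname{rank}O(\varphi_{0:t_0})\ge r_{t_0}=\operatorname{rank}O(\varphi)$, so these two matrices have the same kernel. Take a column of $G(\theta_{0:t})-G(\varphi)$ belonging to an input at a time $s\ge t_0$. Since $\varphi$ is not misleading, the column equals $O(\varphi)\xi$ for some $\xi$. Its entries up to time $t_0$ vanish by causality. Thus $\xi$ lies in the common kernel, and the column is zero. ∎

**Proposition 2.** Let the system be noise-free and let $\tau=0$. Suppose that $u_t$ is a Borel function of $(y_{0:t},u_{0:t-1})$ plus $\epsilon_t\zeta_t$, with constants $\epsilon_t>0$. Then, for each $x_0$, almost surely there is a finite time $t^*$ such that $G(\varphi^t_{t^*:t})=G(\theta_{t^*:t})$ for all $t\ge t^*$.

*Proof.* Fix the mode sequence. The true path is always consistent. For a misleading path, let $s$ be the last index with $\Delta_s\ne0$. Given $\zeta_{0:s-1}$, the residual (3) is a nonconstant affine function of $\zeta_s$, so it vanishes with probability zero. There are countably many paths, so Lemma 1 applies almost surely at all times. Let $t^*$ be the first time at which $r_t$ takes its final value. ∎

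### B. Replacing the state by fictitious inputs

Paths with the same impulse response can have unrelated state coordinates. We therefore seek an input that would have had nearly the same effect as the unknown initial state.

A *corrector* of length $L$ is a matrix function $\Lambda(w)$, $w\in W^L$, that maps output sequences to input sequences and depends only on $G(w)$. It need not be causal. Its *error* is
$$E(w)=\Phi(w)-R(w)\Lambda(w)O(w).$$

Correctors can be concatenated. Let $w=w^1\cdots w^K$ with $w^k\in W^L$. Split $z=O(w)x$ and $G(w)$ into corresponding blocks $z^k$ and $G^{kj}$, and define
$$v^k=\Lambda(w^k)\Big(z^k-\sum_{j<k}G^{kj}v^j\Big). \tag{4}$$
With $E_k=E(w^k)$, induction gives
$$v^k=\Lambda(w^k)O(w^k)E_{k-1}\cdots E_1x,\qquad \Phi(w)x-R(w)v=E_K\cdots E_1x. \tag{5}$$
So (4) is a corrector of length $KL$ with error $E_K\cdots E_1$.

A *weight* of length $L$ is a function $\omega:W^L\to(0,\infty)$ with $\omega\ge\max\{a,b\}$. We extend it multiplicatively to paths whose length is a multiple of $L$.

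**Lemma 3.** For every weight $\omega$ of length $L$ and every $\varepsilon>0$, there are a multiple $L'$ of $L$ and a corrector of length $L'$ such that
$$|E(w)|\le \mathrm e^{\varepsilon L'}\omega(w)\qquad\text{for all }w\in W^{L'}. \tag{6}$$

*Proof.* Let $h(w)$ be the largest rank of $O(w'')R(w')$ over all cuts $w=w'w''$, empty parts allowed. It is a function of $G(w)$, is at most $n$, and cannot increase on passing to a subpath.

We prove by induction on $\ell=-1,0,\dots,n$ that, for every $\varepsilon$, some corrector satisfies (6) on all paths with $h(w)\le\ell$. The case $\ell=-1$ is vacuous.

*Step 1: the corrector.* Take a corrector of length $L'$ for $\ell-1$ and $\varepsilon/2$. Redefine it on paths with $h(w)=\ell$ as follows. Choose the first cut at which $H=O(w'')R(w')$ has rank $\ell$. Apply $H^\dagger$ to the outputs along $w''$, use the result as the input along $w'$, and use zero input along $w''$. The error on such a path is
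$$E(w)=\Phi(w'')\big(I-R(w')H^\dagger O(w'')\big)\Phi(w'). \tag{7}$$
Choose $D\ge1$ with $|E|\le D\omega$ on the finite set $W^{L'}$. Concatenate this corrector $K$ times, and fix $w=w^1\cdots w^K$ with $h(w)\le\ell$.

*Step 2: invariant subspaces.* For $0\le k\le K$, put
$$\mathcal R_k=\operatorname{im}R(w^1\cdots w^k),\qquad \mathcal S_k=\mathcal R_k\cap\ker O(w^{k+1}\cdots w^K).$$
The map $\Phi(w^k)$ sends $\mathcal R_{k-1}$ into $\mathcal R_k$ and $\mathcal S_{k-1}$ into $\mathcal S_k$. So does $E_k$, because $E_k-\Phi(w^k)$ has image in $\mathcal R_k$ and vanishes on $\mathcal S_{k-1}$. Hence $E_k$ is block triangular with respect to the orthogonal decompositions
$$\mathbb R^n=\mathcal S_i\oplus(\mathcal R_i\cap\mathcal S_i^\perp)\oplus\mathcal R_i^\perp,\qquad i=k-1,\ k.$$
Its first and third diagonal blocks are those of $\Phi(w^k)$. Their norms are at most $b(w^k)$ and $a(w^k)$, respectively.

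*Step 3: the middle block.* If $h(w^k)<\ell$, the middle block has norm at most $\mathrm e^{\varepsilon L'/2}\omega(w^k)$ by induction. We claim that it is zero if $h(w^k)=\ell$.

Let $w^k=w'w''$ be the chosen cut, and set
$$\bar R=R(w^1\cdots w^{k-1}w'),\qquad \bar O=O(w''w^{k+1}\cdots w^K).$$
Then
$$\ell=\operatorname{rank}H\le\operatorname{rank}O(w'')\bar R\le\operatorname{rank}\bar O\bar R\le h(w)\le\ell.$$
Therefore $\operatorname{im}H=\operatorname{im}O(w'')\bar R$ and $\ker O(w'')\bar R=\ker\bar O\bar R$.

For $x\in\mathcal R_{k-1}$, both $\Phi(w')x$ and
$$x'=(I-R(w')H^\dagger O(w''))\Phi(w')x$$
lie in $\operatorname{im}\bar R$. The equality of images gives $O(w'')x'=0$. The equality of kernels then gives $\bar Ox'=0$. By (7), $E_kx=\Phi(w'')x'\in\mathcal S_k$, which proves the claim.

*Step 4: the product.* Split each $E_k$ into its block diagonal part, of norm at most $\mathrm e^{\varepsilon L'/2}\omega(w^k)$, and its strictly triangular part, of norm at most $2D\omega(w^k)$. In the expanded product, every term with three or more strictly triangular factors vanishes. Thus
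$$|E_K\cdots E_1|\le4D^2(K+1)^2\mathrm e^{\varepsilon KL'/2}\omega(w).$$
For large $K$, independent of $w$, this is at most $\mathrm e^{\varepsilon KL'}\omega(w)$. ∎

## IV. Distributionally robust control

### A. Limits of output feedback

**Proposition 4.** Fix a controller and a Borel subset $S$ of the unit ball with positive volume.

1. There is a constant $c$ with $\|a_t\|\le\sum_jJ_t(e_j)$ and $\|b_t\|\le c\sup_{x\in S}J_t(x)$ for all $t$.
2. If all $J_t(x)$ are finite, there is an impulse law with $\|Z_t\|\le c\max_{i,j}J_{t-1}(B_ie_j)$ for all $t\ge1$.

*Proof.* Whatever the inputs, $|x_t|\ge\operatorname{dist}(\Phi x_0,\operatorname{im}R)$. This gives the bound on $a_t$.

For $b_t$, fix the seed and a path with $b_t>0$. Choose a unit vector $z\in\ker O$ with $|\Phi z|=b_t$. By induction on time, all initial states on a line $x+\mathbb Rz$ produce the same outputs and inputs before time $t$. Moving the initial state by $sz$ therefore moves $x_t$ by $s\Phi z$. On each such line, the set where $|x_t|<\delta b_t$ has length at most $2\delta$. Within the unit ball this set has volume at most $2^n\delta$. With $\delta=2^{-n-1}\operatorname{vol}S$, we obtain
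$$\int_S|x_t|^p\,dx_0\ge\tfrac12\operatorname{vol}(S)\,\delta^pb_t^p.$$
Taking expectations proves the bound on $b_t$.

For the second statement, start from $x_0=0$, apply $u_0=e_j$, and continue with $u_t=\pi_{t-1}(y_{1:t},\zeta)$. Since $y_t=\sum_{s<t}g_{t,s}u_s$, both $y_t$ and $u_t$ are functions of $\zeta$ and $G(\theta_{0:t})$. Given $\theta_0=i$, this is the closed loop started at time one from $B_ie_j$. By Assumption 1,
$$\big\||u_t|+|y_t|\big\|\le c\max_iJ_{t-1}(B_ie_j).$$
If a value of $G(\theta_{0:t})$ has positive probability under some law in $\mathcal M$, define $U_te_j$ there as the average of $u_t$ over the seed. This average exists by the last bound. At other values, set $U_te_j=0$. By linearity, $Y_te_j$ is almost surely the average of $y_t$. Jensen's inequality completes the proof. ∎

### B. Controller design

We first suppose that the impulse response is available as it unfolds. A *linear law* of horizon $T$ is a block lower triangular matrix function $Q(w)$, $w\in W^T$, whose block row $t$ depends only on $G(w_{0:t})$. It defines the causal feedback
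$$u=Q(w)\big(y-G(w)u\big). \tag{8}$$
Without noise, $y-Gu=Ox_0$, so $x_T=F(w)x_0$ with $F=\Phi+RQO$.

For an impulse law, write $U^s_t$ and $Z^s_t$ for $U_{t-s}$ and $Z_{t-s}$ evaluated on $\theta_{s:t}$. For a weight of length $L$ and a time interval $I$, let $\omega_I$ be the product of $\omega$ over the blocks $\theta_{kL:(k+1)L-1}$ contained in $I$.

**Proposition 5.** Let $\omega,\varepsilon,L'$ and the corrector be as in Lemma 3. For every impulse law and every multiple $T$ of $L'$, there is a linear law of horizon $T$ such that, on every path,
$$|F|\le c\sum_{0\le s\le t<T}\mathrm e^{\varepsilon s}\,\omega_{[0,s)}\,Z^s_t\,\omega_{(t,T)}. \tag{9}$$
The constant $c$ is independent of $T$. It depends on the impulse law only through an upper bound for $|U_0|,\dots,|U_{L'-1}|$. If $\|\omega\|\le\kappa^L$, then
$$\|F\|\le c\max\{1,\kappa^{-2L}\}\sum_{0\le s\le t<T}(\mathrm e^\varepsilon\kappa)^s\,\|Z_{t-s}\|\,\kappa^{T-1-t}. \tag{10}$$

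*Proof.* Divide $[0,T)$ into intervals $I_1,\dots,I_K$ of length $L'$. At the end of $I_k$, compute the fictitious inputs $v_t$, $t\in I_k$, by applying (4) to $z=y-Gu$. Then solve
$$\sum_{s\in I_k,\ s\le t}U^s_t\xi_s=v_t,\qquad t\in I_k.$$
This system is block triangular with identity diagonal. At a time $t\in I_k$, apply
$$u_t=\sum_{s\in I_1\cup\dots\cup I_{k-1}}U^s_t\xi_s.$$
This input is linear in $z_{0:t-1}$, with coefficients determined by $G(\theta_{0:t})$. It therefore defines a linear law.

By construction, $u_t+v_t=\sum_{s\le t}U^s_t\xi_s$. Let $X^s_T$ be the state at time $T$ produced from rest by the inputs $U^s_t$, $t\ge s$. Using (5),
$$x_T=(\Phi x_0-Rv)+R(u+v)=E_K\cdots E_1x_0+\sum_{s<T}X^s_T\xi_s. \tag{11}$$
The weight is bounded above and away from zero on $W^L$. So (5) and (6) give
$$|\xi_s|\le c\,\mathrm e^{\varepsilon s}\omega_{[0,s)}|x_0|.$$

To bound $X^s_T$, consider any noise-free trajectory along a path $w\in W^L$, with initial state $x$, inputs $u$ and outputs $y$. The component of $x$ orthogonal to $\ker O(w)$ is $O(w)^\dagger(y-G(w)u)$. The final state therefore has norm at most $b(w)|x|+c(|u|+|y|)$. Iterating over blocks of length $L$ yields
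$$|X^s_T|\le c\sum_{t=s}^{T-1}Z^s_t\,\omega_{(t,T)}.$$

Substitute both bounds into (11). The matrix $E_K\cdots E_1$ is bounded by a constant times the term $s=t=T-1$ of (9), because $Z^s_s=1$. This proves (9).

The three random factors in each term of (9) depend on disjoint, consecutive time intervals. In each of $[0,s)$ and $(t,T)$, fewer than $L$ instants lie outside complete blocks. Now (2) gives (10). ∎

The next result removes the need to be told the impulse response.

**Proposition 6.** Suppose that a linear law of horizon $T$ satisfies $\|F\|<\lambda^T$. Then there are an integer $N$ and a controller, restarted with empty memory and a fresh seed every $N$ steps, such that
$$\big\||x_t|+|u_t|\big\|\le c\lambda^t|x_0|+c\sum_{s=0}^t\lambda^{t-s}\|d_s\| \tag{12}$$
for all $t$, all $x_0$, and all disturbances independent of the modes and the seed. The controller uses no bound on the disturbances.

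*Proof.* See Appendix A. ∎

**Theorem 7 (Separation).** For every system (1), every $1\le p<\infty$ and every class $\mathcal M$ satisfying Assumption 1,
$$\rho^\star=\max\{\rho_{\rm R},\rho_{\rm O},\rho_{\rm IO}\}.$$
The system is stabilizable if and only if this number is less than one. For every $\lambda>\rho^\star$, a periodic, randomized, finite-memory controller satisfies (12).

*Proof.* Each $J_t$ is a Borel function. Indeed, it involves only the laws of $\theta_{0:t}$, and the supremum can be taken over a countable dense set of these.

Suppose that a controller has $\sup_t\lambda^{-t}J_t(x)<\infty$ for every $x$. For some $M$, the set
$$S=\{x:\ |x|\le1,\ J_t(x)\le M\lambda^t\text{ for all }t\}$$
has positive volume. By Proposition 4, all three rates are at most $\lambda$.

Conversely, let $\lambda>\kappa>\max\{\rho_{\rm R},\rho_{\rm O},\rho_{\rm IO}\}$, and choose $\varepsilon>0$ with $\mathrm e^\varepsilon\kappa<\lambda$. Take $L$ with $\|a_L\|+\|b_L\|<\kappa^L$. Adding a small positive constant to $a+b$ gives a weight with $\|\omega\|\le\kappa^L$. Take an impulse law with $\|Z_t\|\le c\kappa^t$. By (10),
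$$\|F\|\le cT^2(\mathrm e^\varepsilon\kappa)^T<\lambda^T$$
for large multiples $T$ of $L'$. Proposition 6 gives (12), and hence the formula for $\rho^\star$.

Clearly $\rho^\star<1$ implies stabilizability. Suppose finally that the system is stabilizable. By Egorov's theorem, $J_t\to0$ uniformly on a subset of the unit ball with positive volume. Proposition 4 gives $\|a_t\|\to0$, $\|b_t\|\to0$ and an impulse law with $\|Z_t\|\to0$. Submultiplicativity implies $\rho_{\rm R},\rho_{\rm O}<1$, so (10) applies with $\mathrm e^\varepsilon\kappa<1$. Its right-hand side is then the convolution of two summable sequences with a sequence tending to zero, and so tends to zero. Thus $\|F\|<\lambda^T$ for some $T$ and some $\lambda<1$. Proposition 6 gives $\rho^\star<1$. ∎

*Remark 1.* The theorem does not give a finite test in general. When all $B_i$ vanish and switching is arbitrary, $\rho_{\rm R}$ is already the joint spectral radius of the $A_i$.

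### C. Data-driven design

Now let the modes form a Markov chain with an unknown transition matrix $P$. As in [1], assume that it is *ergodic*, meaning that some power of $P$ is positive. Write $\rho^\star(P)$ for the optimal rate under $\mathcal M_P$. This is the benchmark set by controllers that know $P$.

The data need not determine $P$. However, the corrector in Lemma 3 requires no probabilities, and the impulse law requires only the distribution of $G$. Proposition 2 gives access to that distribution.

**Theorem 8 (Learning).** There is a controller, depending only on the system matrices and $p$, with the following property. Consider the noise-free system with any ergodic $P$, any initial mode distribution and any $x_0$. For every $\delta>0$, there is an event $\Omega$ of probability at least $1-\delta$ such that
$$\limsup_{t\to\infty}\Big(\mathbb E\big[(|x_t|+|u_t|)^p\,\mathbf 1_\Omega\big]\Big)^{1/(pt)}\le\rho^\star(P).$$

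*Proof.* See Appendix B. ∎

*Remark 2.* The event $\Omega$ does not depend on $t$. It states that the estimates are accurate from a certain stage onward, as in the Borel–Cantelli argument of [1]. We make no claim about the moments on its complement. Unlike the controller of Theorem 7, this one has unbounded memory.

## V. Illustrative examples

### A. Estimation

The first example in [1, Sec. V-A] has common matrices $B,C$ and two invertible matrices $A_1,A_2$. It is reported there that weak mode observability fails up to index 15, although estimation succeeds in simulation.

In fact it fails at every index. Take two paths that differ only at time $k$. For any input, some initial state gives $x_k=0$, and both paths then produce the same outputs. On the other hand, $g_{t+1,t-1}=CA_{\theta_t}B$ equals $0.43$ or $0.162$ according to the mode. By Proposition 2, the least-rank estimator almost surely recovers every mode after a finite time, with a delay of one step.

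### B. Control when no mode can be identified

Let $n=m=1$, $W=\{\pm1,\pm2\}$, and
$$A_\theta=(-1)^\theta\alpha,\qquad B_\theta=\operatorname{sgn}\theta,\qquad C_\theta=\theta.$$
Changing the signs of $x_0$ and of all modes leaves the data unchanged. No mode can ever be identified, and $(P_{i,j})$ cannot be distinguished from $(P_{-i,-j})$.

Nevertheless, $a_1=b_1=0$. Moreover, $g_{1,0}=\theta_1\operatorname{sgn}\theta_0$, and the input
$$U_1=-(-1)^{g_{1,0}}\alpha\operatorname{sgn}g_{1,0}$$
returns the state to zero after an impulse. Hence $\rho^\star=0$ for every $\alpha$, even under arbitrary switching.

Linear output feedback cannot achieve this. Let the modes be independent and uniform, and let $u_t=k_ty_t+f_t(y_{0:t-1})$ with deterministic gains $k_t$. Since $\operatorname{sgn}\theta_t$ has mean zero and is independent of $|\theta_t|$ and of the past,
$$\mathbb Ex_{t+1}^2\ge\tfrac12\big[(k_t-\alpha)^2+(2k_t+\alpha)^2\big]\mathbb Ex_t^2\ge\tfrac9{10}\alpha^2\,\mathbb Ex_t^2.$$
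Every such controller fails in mean square when $\alpha^2\ge10/9$.

### C. The role of each rate

Take $p=2$ and a scalar system with $A_\theta=\alpha\ne0$. Let there be two modes, drawn independently with probabilities $q$ and $1-q$, where $0<q<1$. Each rate can be the only nonzero one.

- If $B=0$ and $C=1$, then $\rho^\star=\rho_{\rm R}=|\alpha|$.
- If $B=1$ and $(C_1,C_2)=(0,1)$, then $\rho^\star=\rho_{\rm O}=|\alpha|\sqrt q$.
- If $(B_1,B_2)=(1,-1)$ and $C=1$, the impulse response reveals exactly the past modes. Since $\min_k\mathbb E(\alpha+B_\theta k)^2=4q(1-q)\alpha^2$, we get $\rho^\star=\rho_{\rm IO}=2|\alpha|\sqrt{q(1-q)}$. This is the uncertainty threshold of [17].

In the last case, add a state with $x'_{t+1}=x'_t/2$ and measure $x'_t$ and $B_{\theta_t}x'_t$. The current mode becomes visible whenever $x'_0\ne0$, but $\rho_{\rm IO}$ is unchanged. This shows why it matters that Definition 1 covers every initial state.

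## VI. Conclusion

For a jump linear system with finitely many hidden modes, the optimal moment rate under output feedback separates into an unreachable, an unobservable and an input-output term. Mode observability is needed neither to approach this rate nor, in the noise-free sense of Theorem 8, to learn to attain it. The horizons in our constructions can be very large, and the estimator may store exponentially many paths. It remains open which classes of systems admit controllers of moderate size, and whether Theorem 8 extends to persistent noise.

## Appendix

### A. Proof of Proposition 6

*The controller.* It has parameters $K\in\mathbb N$, $\beta\ge2$ and $\delta\in(0,1]$. Divide one period $[0,N)$, $N=KT$, into $K$ blocks of length $T$.

Let $\bar y_t=\max_{s\le t}|y_s|$. Let $\sigma_t$ be the largest power $\beta^k$, $k\in\mathbb Z$, not exceeding $\bar y_t$, with $\sigma_t=0$ if $\bar y_t=0$. A *segment* is a maximal interval on which $\sigma_t$ is constant. At the start of each segment, restart the estimator of Section III-A with tolerance $\delta^2\sigma_t$.

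At time $t$, let $t_0$ be the start of the current block. If $t_0$ lies in the current segment and $\Theta_t\neq\emptyset$, evaluate row $t-t_0$ of (8) on the actual outputs and inputs of the block, using $\varphi^t_{t_0:t}$ as the path. Otherwise take the value zero. Add $\delta\sigma_t\zeta_t$ to obtain $u_t$.

*Crude bounds.* Fix the path $w=w^1\cdots w^K$ and the disturbances, and put $\bar d=\max_{t<N}|d_t|$. Only finitely many gains occur. Hence there is $D\ge1$, independent of $K,\beta,\delta$, such that every block satisfies
$$|x_{t_0+T}|\le D\big(|x_{t_0}|+\bar d+\delta\sigma_{N-1}\big). \tag{13}$$
Since $\delta\sigma_t\le\bar y_t$, induction on time gives $c_0\ge1$, depending on $K$ but not on $\beta,\delta$, with
$$|u_t|\le c_0\bar y_t,\qquad |y_t|,\ |x_{t+1}|\le c_0(|x_0|+\bar d),\qquad t<N. \tag{14}$$

Take $\eta\in(0,1)$ and set $\beta=2c_0/\eta$. Until these parameters are fixed, constants $c$ may depend on $K$ but not on $\eta,\delta$. Assume for now that $x_0\ne0$ and $\bar d\le\delta^3|x_0|$.

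*Misleading paths are unlikely.* Call a time *loud* if $\bar y_t\ge\eta|x_0|$. Call a segment loud if it contains a loud time. By (14), $\bar y_t\le\beta\eta|x_0|$. There are therefore at most two loud segments, and on them $\sigma_t\ge\eta|x_0|/\beta$.

Within a segment, disturbances change each residual by at most $c\bar d$ relative to (3), where $x_0$ is replaced by the state at the start of the segment. If $\delta$ is small in terms of $K$ and $\eta$, this change is at most $\delta^2\sigma_t$ on loud segments. There the true path is consistent, and (3) has norm at most $2\delta^2\sigma_t$ for every consistent path.

Fix a candidate starting time, a final time, and a misleading path between them. Let $s$ be its last index with $\Delta_s\neq0$. If this path is accepted in a loud segment with that starting time, then $\sigma_s>0$ and
$$|z+\delta\sigma_s\Delta_s\zeta_s|\le2\delta^2\sigma_s,$$
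where $z$ and $\sigma_s$ are determined by $\zeta_{0:s-1}$. Choose a nonzero entry $\chi$ of $\Delta_s$, and condition also on all coordinates of $\zeta_s$ except the one it multiplies. The probability is then at most $2\delta/|\chi|$. There are finitely many choices of times and paths. So, outside an event of probability at most $c\delta$, Lemma 1 applies throughout the loud segments.

*Most blocks follow the linear law.* Outside that event, there are three kinds of blocks.

1. The block contains no loud time. By (14), its outputs and inputs are at most $c\eta|x_0|$. Hence $|O(w^k)x_{t_0}|\le c(\eta+\delta)|x_0|$. Up to disturbance terms, $x_{t_0+T}-Fx_{t_0}=R(u-QOx_{t_0})$. Thus
$$|x_{t_0+T}-F(w^k)x_{t_0}|\le c(\eta+\delta)|x_0|. \tag{15}$$
2. The block lies in a loud segment, and $r_t$ is constant on it. By Lemma 1, the controller uses the correct impulse response at every step. Only the disturbances and the probing signal perturb (8), so (15) holds again.
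3. The block is of neither kind. Then a loud segment starts inside it, or it lies in a loud segment and $r_t$ increases inside it. There are at most $2+2n$ such blocks, and for them we use (13).

It follows that $|x_N|\le(f_0(w)+c(\eta+\delta))|x_0|$, where
$$f_0(w)=\sum_{\substack{I\subseteq\{1,\dots,K\}\\|I|\le2n+2}}D^{|I|}\prod_{k\notin I}|F(w^k)|.$$

Choose $\gamma>0$ with $\|F\|\le\gamma<\lambda^T$. By (2), $\|f_0\|=O(K^{2n+2}\gamma^K)$ as $K\to\infty$. Fix $K$ so that $\|f_0\|<\lambda^N$. By (14), the exceptional event adds at most $c\delta^{1/p}|x_0|$ to the $L^p$ norm over the seed. Now fix $\eta$, and then $\delta$, so small that
$$f=f_0+c(\eta+\delta+\delta^{1/p})\quad\text{satisfies}\quad\|f\|<\lambda^N.$$

In the cases left aside, $|x_0|\le\delta^{-3}\bar d$, and (14) bounds $|x_N|$ by a constant times $\bar d$. Therefore, for every path, initial state and disturbance,
$$(\mathbb E_\zeta|x_N|^p)^{1/p}\le f(w)|x_0|+c\bar d.$$

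*Iteration.* Keep the modes and disturbances fixed, and iterate this inequality over periods using Minkowski's inequality and the fresh seeds. Then take $\|\cdot\|$, using (2) and the independence of the disturbances. This gives the bound in (12) for $\|x_t\|$ at multiples of $N$. The remaining bounds follow from (14), in which disturbances after time $t$ may be set to zero by causality. ∎

### B. Proof of Theorem 8

*The controller.* For $j\ge1$, apply Lemma 3 with $L=j$, $\varepsilon=1/j$ and $\omega_j=a+b+j^{-j}$. Let $\mathcal U_j$ be the set of impulse laws with $|U_t|\le j^{t+1}$ on every path. One constant $c_j$ serves in Proposition 5 for all of $\mathcal U_j$. Choose a multiple $T_j\ge j^3$ of the corrector length such that
$$jc_jT_j^2\le\mathrm e^{T_j/j}.$$

The resulting linear laws of horizon $T_j$ have uniformly bounded gains. So there is $D_j\ge1$ with two properties when a perturbation of size at most $\epsilon$ is added to their inputs. First, all states and inputs in a block are at most $D_j(|x_{t_0}|+\epsilon)$, whichever paths are substituted in (8). Second, $|x_{t_0+T_j}-Fx_{t_0}|\le D_j\epsilon$ if the correct impulse response is used.

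Divide time into stages. Stage $j$ starts at $t_j$, with $t_1=0$. Its length is a multiple of $T_jT_{j+1}$ and is at least
$$T_{j+1}\exp(T_{j+1}^2)+(j+1)\log D_{j+1}.$$
In particular,
$$T_j+\log D_j=o(t_j). \tag{16}$$

Run the estimator with $\tau=0$, without restarts. At the end of stage $j-1$, cut the part of the estimated path lying in that stage into consecutive paths of length $T_j$. Let $\hat\nu_j$ be the empirical distribution of their impulse responses. Minimize $\lambda_j\ge1/j$ over $U\in\mathcal U_j$, subject to
$$\mathbb E_{\hat\nu_j}Z_t^p\le(j\lambda_j^t)^p,\qquad0\le t<T_j. \tag{17}$$
This problem is feasible. Only finitely many bounded entries of $U$ matter, so a minimizer exists. Fix one for each of the finitely many values of $\hat\nu_j$. In the first stage, take $U_t=0$ for $t\ge1$.

During stage $j$, apply the corresponding linear law on consecutive blocks of length $T_j$. Use the current estimated path in (8), and add $\mathrm e^{-t^2}\zeta_t$ to the input. Denote the closed-loop matrix of this linear law by $F_j$.

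*The estimates are eventually accurate.* Fix an ergodic $P$. Let $q>0$ be a lower bound for its positive entries and its stationary probabilities. Let $\nu_j$ be the stationary law of $G(\theta_{0:T_j-1})$. It has at most $|W|^{T_j}$ atoms, each of mass at least $q^{T_j}$. Other values almost surely never occur.

Consider the true impulse responses of the $M\ge\exp(T_j^2)$ windows in stage $j-1$, and fix an atom. Given the modes through window $k$, its probability in window $k'>k$ differs from its stationary probability by at most $c\vartheta^{k'-k}$. Here $c$ and $\vartheta<1$ depend only on $P$. The empirical frequency therefore has mean-square error at most $c/M$. By Chebyshev's inequality, the probability that some atom has relative error above $1/2$ is at most
$$c\,|W|^{T_j}q^{-2T_j}\exp(-T_j^2).$$
This is summable in $j$. By Proposition 2, the estimated and true empirical distributions coincide in all sufficiently late stages. Hence, almost surely, the events
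$$\mathcal E_j=\{\tfrac12\nu_j\le\hat\nu_j\le2\nu_j\}$$
hold for all large $j$. For $i\ge2$, the events
$$\Omega_i=\{t^*\le t_i\}\cap\bigcap_{j\ge i}\mathcal E_j$$
therefore have probabilities tending to one.

*Accurate estimates give nearly optimal laws.* Let $\lambda>\kappa>\rho^\star(P)$, and take norms with respect to $\mathcal M_P$. By Theorem 7, $\|\omega_j\|\le\kappa^j$ for large $j$, and some impulse law $\bar U$ satisfies $\|Z_t\|\le c\kappa^t$. Set $\bar U_t=0$ on impulse responses of probability zero. Then $|\bar U_t|\le c\kappa^tq^{-(t+1)}$ everywhere, so $\bar U\in\mathcal U_j$ for large $j$.

For large $j$, the pair $(\kappa,\bar U)$ is thus feasible in (17) on $\mathcal E_j$. Consequently $\lambda_j\le\kappa$ there. Every law in $\mathcal M_P$ is dominated by $q^{-1}$ times the stationary law, so the selected impulse law satisfies
$$\|Z_t\|\le(2/q)\,j\kappa^t,\qquad t<T_j.$$
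By (10) and the choice of $T_j$,
$$\|F_j\|\le\frac2q\max\{1,\kappa^{-2j}\}\,\mathrm e^{2T_j/j}\kappa^{T_j-1}\le\lambda^{T_j}\quad\text{on }\mathcal E_j, \tag{18}$$
for all $j$ beyond a deterministic index $j_1$. In (18) the selected law is held fixed.

*The closed loop.* Fix $i\ge2$ and $j_2>\max\{i,j_1\}$. The state at time $t_{j_2}$ has a deterministic bound. Starting from this bound, define a scalar sequence along the subsequent blocks by
$$\xi_{s+T_j}=\mathbf 1_{\mathcal E_j}\,|F_j(\theta_{s:s+T_j-1})|\,\xi_s+\sqrt m\,D_j\,\mathrm e^{-s^2},$$
where $s$ is the start of a block in stage $j$. On $\Omega_i$, the controller uses the correct impulse response in these blocks, so $|x_s|\le\xi_s$.

The event $\mathcal E_j$, the selected law and $\xi_s$ are determined before time $s$. The Markov property and (18) give
$$(\mathbb E\xi_{s+T_j}^p)^{1/p}\le\lambda^{T_j}(\mathbb E\xi_s^p)^{1/p}+\sqrt m\,D_j\,\mathrm e^{-s^2}.$$
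By (16), it follows that $(\mathbb E\xi_s^p)^{1/p}=O(\lambda^s)$. On $\Omega_i$, states and inputs inside a block are at most $D_j(\xi_s+\sqrt m\,\mathrm e^{-s^2})$. Using (16) again,
$$\limsup_{t\to\infty}\Big(\mathbb E\big[(|x_t|+|u_t|)^p\mathbf 1_{\Omega_i}\big]\Big)^{1/(pt)}\le\lambda.$$
The event $\Omega_i$ does not depend on $\lambda$. Let $\lambda$ decrease to $\rho^\star(P)$, and choose $i$ with $\mathbb P(\Omega_i)\ge1-\delta$. ∎
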